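# When Must the Layers Agree? A Spectral Criterion for Cooperativeness in Supervised Multidirectional Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica-symmetric calculations indicate that the layers of a three-directional associative memory (TAM) share one retrieval region, even when their datasets have unequal entropies. We ask which architectures force this "cooperativeness", and answer without any replica assumption. We consider connected networks without intra-layer couplings, trained by the supervised Hebbian rule on a fixed number of examples per archetype. If the matrix $g$ of inter-layer strengths has exactly one positive eigenvalue, then at every finite load and positive temperature, for all dataset entropies, every metastable state is unanimous: all layers overlap with the same archetypes and rank them in the same order. With two or more positive eigenvalues, unanimity fails for suitable layer sizes, with noiseless data, at low temperature and small load. For the TAM the criterion reads $g_{12}g_{13}g_{23}\ge0$. If this product is negative, the effective strengths have equal magnitude, and load, temperature and entropies are small, the failure occurs at equilibrium: one layer retrieves an archetype and the other two fall into mixtures of three. This follows from a sharp inequality for triples of Boolean functions.

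## 1 Introduction

Hopfield's network [1] and its statistical-mechanical analysis [2] describe recall as relaxation into a free-energy valley. Kosko's bidirectional memory [3] and its three-directional extension [4] spread each memory over several layers. It then becomes possible for different layers to recall different things.

Alessandrelli, Barra, Ladiana, Lepre and Ricci-Tersenghi [5, 6] trained the layers of a TAM on datasets of different quality and found that the three retrieval regions coincide. They named the effect *cooperativeness* and attributed it to the multipartite structure. Their evidence consists of replica-symmetric equations and simulations, and [6] leaves the effect of replica symmetry breaking open. Later work examines helper layers in dreaming networks [7]. When each module has its own internal Hebbian couplings, states in which modules disagree are known [8, 9]. On the rigorous side, the free energy of the single-layer Hopfield model has recently been determined at every load [10]. We know of no proof of cooperativeness at arbitrary load, and of no study of which architectures possess it.

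The main finding of this paper is that the signature of the inter-layer matrix decides the matter. For supervised learning at positive temperature, one positive eigenvalue forces agreement in every metastable state, including spurious mixtures and states with broken replica symmetry. With a second positive eigenvalue, there are layer sizes and control parameters for which agreement fails. The connected three-layer networks with nonnegative strengths all lie on the first side of this divide. A chain of four layers and a frustrated triangle lie on the second.

We never compute the free energy. Instead we show that the interference of the other memories cannot reverse or cancel the response of a layer to its signal. The tools we borrow are sublattice magnetizations [11], the averaging operation of majorization theory [12], and the reverse Cauchy–Schwarz property of Lorentzian forms. The counterexamples use energy barriers in the manner of Newman [13]. The Boolean inequality uses a step of Friedgut–Kalai–Naor type [14] and the standard level-one estimate [15], both proved here in the form needed.

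## 2 The Hebbian protocols and their metastable states

There are $L\ge2$ layers, and layer $A$ has neurons $\sigma^A_i=\pm1$, $i\le N_A$. The archetype entries $\xi^A_{i\mu}$, $\mu\le K$, are independent uniform signs. Layer $A$ sees $M_A$ examples $\eta^{a,A}_{i\mu}$ of each archetype, obtained by flipping each entry independently with probability $(1-r_A)/2$. The parameters $M_A$ and $r_A\in(0,1]$ are fixed, and the dataset entropy is
$$\rho_A=\frac{1-r_A^2}{M_Ar_A^2}.$$

Each neuron carries a data vector $X^A_i$, with entries
$$X^A_{i\mu}=\frac{\sum_a\eta^{a,A}_{i\mu}}{M_Ar_A\sqrt{1+\rho_A}}\quad\text{(supervised)},\qquad X^A_{i,\mu a}=\frac{\eta^{a,A}_{i\mu}}{r_A\sqrt{M(1+\rho_A)}}\quad\text{(unsupervised)}.$$
In the unsupervised protocol we assume $M_A=M$ and $r_A<1$ for all $A$. The Hamiltonian is
$$\mathcal H(\sigma)=-\sum_{A<B}\frac{g_{AB}}{\sqrt{N_AN_B}}\sum_{i,j}(X^A_i\cdot X^B_j)\,\sigma^A_i\sigma^B_j .\tag{1}$$
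Throughout, $g$ is real and symmetric with zero diagonal, and the graph of its nonzero entries is connected. The supervised entries have unit variance, as in [6]. The convention of [5] differs by a positive factor per layer, which does not affect the signature of $g$. *Reversing* layer $A$ is the change of variables $\sigma^A\to-\sigma^A$, $g_{AB}\to-g_{AB}$.

The control parameters are the inverse temperature $\beta\in(0,\infty)$ and the limits
$$N_A/N\to\nu_A\in(0,\infty),\qquad K/N\to\gamma\in[0,\infty)\qquad(N\to\infty).$$
We write "w.h.p." for "with probability tending to one".

Fix a number $k\le K$ of memories to monitor, independent of $N$. The *type* $x^A_i$ of a neuron is the part of $X_i^A$ with $\mu\le k$. Its law $p_A$ has finite support, which spans $\mathbb R^k$ (supervised) or $\mathbb R^{kM}$ (unsupervised). The order parameter $y^A(x)$ is the average spin of the neurons of type $x$ in layer $A$, taken to be $0$ if there are none. These numbers form a point $y(\sigma)$ in a cube $Y=[-1,1]^d$ of fixed dimension. They determine the example and archetype magnetizations
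$$n^A=\sum_xp_A(x)\,x\,y^A(x),\qquad m^A=\sum_xp_A(x)\,\tau(x)\,y^A(x),\tag{2}$$
where
$$\tau_\mu(x)=\mathbb E[\xi_\mu\mid x]=\tanh\Big(\operatorname{artanh}(r_A)\sum_a\eta^a_\mu\Big),$$
and $\tau(x)=x$ if $r_A=1$. Indeed, given the examples, the archetype entries are independent with means $\tau$ and do not enter (1). Hence, for a Gibbs sample conditioned on any region of $Y$, the Mattis magnetization $N_A^{-1}\sum_i\xi^A_{i\mu}\sigma^A_i$ differs from $m^A_\mu$ by $o(1)$ in probability.

For random variables $W_N$, put $\operatorname{plimsup}W_N=\inf\{a:\mathbb P(W_N>a)\to0\}$. The constrained quenched free energy is
$$F(y)=\inf_{U\ni y\text{ open}}\ \operatorname{plimsup}\frac1N\log Z_N(U),\qquad Z_N(U)=\sum_{\sigma:\,y(\sigma)\in U}e^{-\beta\mathcal H(\sigma)}.$$
This is the usual quantity whenever the thermodynamic limit exists, but it does not presuppose that limit. It is upper semicontinuous, and a finite covering gives
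$$\operatorname{plimsup}N^{-1}\log Z_N(V)\le\max_VF\qquad\text{for compact }V\subseteq Y.\tag{3}$$

A **metastable state** is a local maximum of $F$ on $Y$, not necessarily strict. An **equilibrium state** is a global maximum. By (3), any closed region that w.h.p. exponentially outweighs a neighbourhood of its boundary contains a metastable state. A local maximum of the coarser profile $m\mapsto\max\{F(y):m(y)=m\}$ also comes from a metastable state.

Call $e_\mu$ and $e_\mu\pm e_{\mu'}$, with $\mu\ne\mu'$, the *roots* of $\mathbb R^k$. A state is **unanimous** if, for each root $\alpha$, the sign of $\alpha\cdot m^A$ (positive, negative or zero) is the same in all layers. Equivalently, neither $\operatorname{sgn}m^A_\mu$ nor $\operatorname{sgn}(|m^A_\mu|-|m^A_{\mu'}|)$ depends on $A$.

## 3 Theoretical findings

### 3.1 Cooperative architectures

**Theorem 1.** *Suppose that $g$ has exactly one positive eigenvalue. Then some layers can be reversed so that all $g_{AB}\ge0$. After this reversal, the following holds for all $\nu$, $\beta$, $\gamma$, $k$ and datasets as in Section 2, in every metastable state.*

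*(a) In the supervised protocol the state is unanimous. Moreover, for all layers $A,B$ and all roots $\alpha$,*
$$|\alpha\cdot m^B|\ \ge\ \frac{c}{\sqrt{1+\rho_B}}\,|\alpha\cdot n^A|,\tag{4}$$
*where $c>0$ depends only on $g,\nu,\beta,\gamma$.*

*(b) In the unsupervised protocol, for each $\mu\le k$, either every layer has nonzero overlap with some example of $\mu$, or $n^A_{\mu a}=m^A_\mu=0$ for all $A$ and $a$. If in one layer $n^A_{\mu a}$ is independent of $a$ for every $\mu\le k$, then the same is true in all layers and the state is unanimous.*

Define the retrieval region of layer $A$ as the set of $(\beta,\gamma)$ at which some metastable state has $m^A_1\neq0$. Part (a) shows that the supervised retrieval regions coincide exactly. Inequality (4) makes this quantitative. A noiseless layer has $n^A=m^A$, and it transmits at least a fraction $c(1+\rho_B)^{-1/2}$ of its magnetization to layer $B$, however poor the datasets of the layers between them.

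For three layers, $\operatorname{tr}g=0$ and $\det g=2g_{12}g_{13}g_{23}$, so the hypothesis is
$$g_{12}g_{13}g_{23}\ge0 .$$
For strengths in $\{0,1\}$, it holds exactly for the complete multipartite graphs, by Smith's theorem [16].

### 3.2 Failure of cooperativeness

**Theorem 2.** *Suppose that $g$ has at least two positive eigenvalues, and take the supervised protocol with all $r_A=1$. There are sizes $\nu$, an integer $k\le4$ and constants $\beta_0,\gamma_0>0$ such that, for $\beta\ge\beta_0$ and $\gamma\le\gamma_0$, some metastable state is not unanimous, whichever layers are reversed. If all $g_{AB}\ge0$ and $\varepsilon>0$, these choices can be made so that one layer has $m_1>1-\varepsilon$ and another has $m_2>1-\varepsilon$.*

Thus a supervised architecture is unanimous for all sizes, datasets, loads and positive temperatures if and only if $g$ has exactly one positive eigenvalue. For nonnegative strengths, disagreement can only be metastable.

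**Proposition 3.** *If all $g_{AB}\ge0$, the conclusions of Theorem 1(a) hold in every equilibrium state of the supervised protocol, whatever the signature of $g$.*

### 3.3 The frustrated TAM

In a frustrated triangle the layers can disagree even at equilibrium. The relevant triple of magnetization vectors is
$$e_1,\qquad \tfrac12(-e_1+e_2+e_3),\qquad \tfrac12(-e_1-e_2-e_3).\tag{5}$$

**Theorem 4.** *Let $L=3$ and $g_{12}g_{13}g_{23}<0$, and reverse layers so that all three strengths are negative. Suppose that the three numbers $|g_{AB}|\sqrt{\nu_A\nu_B}$ are equal. For every $\varepsilon>0$ there is $\delta>0$ with the following property in the supervised protocol. Let $K\ge3$ and $\gamma,\beta^{-1},\rho_1,\rho_2,\rho_3\le\delta$. Then w.h.p., outside a set of Gibbs measure at most $e^{-N}$, the three full Mattis vectors in $\mathbb R^K$ lie within Euclidean distance $\varepsilon$ of (5), up to a permutation of the layers and a common signed permutation of the memories.*

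An example is the symmetric network of [5] with one sign changed, $(g_{12},g_{13},g_{23})=(1,1,-1)$. One layer recalls an archetype almost perfectly. The other two mix that archetype with two more, which the first layer essentially ignores. The cause is the following inequality.

**Theorem 5.** *Let $\xi$ be uniform on $\{\pm1\}^K$, let $f_1,f_2,f_3:\{\pm1\}^K\to[-1,1]$, and put $z^A=\mathbb E[\xi f_A(\xi)]$. Then*
$$\mathcal B(z):=-\big(z^1\cdot z^2+z^1\cdot z^3+z^2\cdot z^3\big)\le\frac54 .$$
*For $K\ge3$, equality holds for*
$$f_1=\xi_1,\qquad f_2=\operatorname{sgn}(-\xi_1+\xi_2+\xi_3),\qquad f_3=\operatorname{sgn}(-\xi_1-\xi_2-\xi_3),\tag{6}$$
*which give the vectors (5). As $\mathcal B(z)\to5/4$, the distance from $z$ to (5), up to the symmetries in Theorem 4, tends to zero uniformly in $K$.*

For comparison, three pure retrieval states give at most $1$, while three arbitrary unit vectors can give $3/2$.

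## 4 Conclusion

For supervised learning at positive temperature, cooperativeness survives replica symmetry breaking and extends to the whole ranking of the memories. It is guaranteed precisely by the inter-layer matrices with one positive eigenvalue. Nonnegative strengths ensure this for two or three layers, but not for four.

We have not located the common retrieval boundary or treated zero temperature. In the unsupervised protocol, unanimity is proved only for states that do not single out individual examples. The equilibrium of the frustrated TAM at general strengths and entropies remains to be determined.

## Appendix A. Proofs of Theorem 1 and Proposition 3

We use the following standard fact [17]. An $N_A\times K$ matrix with i.i.d. centred bounded entries of variance $s^2$ has, w.h.p., operator norm at most
$$s\big(1+\sqrt{\gamma/\nu_A}+o(1)\big)\sqrt{N_A}.\tag{7}$$
The unsupervised data matrix consists of $M$ such blocks. In particular $|\mathcal H|\le CN$ w.h.p., so $F$ is finite.

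Let $\mathcal H_0$ be the part of (1) due to the memories $\mu>k$. It is independent of the types. Define $S$ in the same way as $F$, with $\mathcal H_0$ in place of $\mathcal H$. The type frequencies converge to $p_A$, so
$$F=Q+S,\qquad Q(y)=\sum_{A<B}G_{AB}\,n^A\cdot n^B,\qquad G_{AB}=\beta g_{AB}\sqrt{\nu_A\nu_B}.$$
The signal received by layer $A$ is $h^A=\nu_A^{-1}\sum_BG_{AB}n^B$.

Let $x\ne x'$ be types of layer $A$ with equal probability $p$. Let $v$ be the vector with entry $1$ at $(A,x)$, entry $-1$ at $(A,x')$, and zeros elsewhere. Since $G_{AA}=0$,
$$Q(y+tv)=Q(y)+t\,\nu_A\,p\;h^A\cdot(x-x').\tag{8}$$

### A.1 The response of one layer

**Lemma A.1.** *For $y\in Y$ and $\lambda\in[0,1]$, the point $y'=y-\lambda\,(y^A(x)-y^A(x'))\,v$ satisfies $S(y')\ge S(y)$.*

*Proof.* Independently for each neuron of type $x$ or $x'$ in layer $A$, switch to the other type with probability $\lambda$. This preserves the joint law of the types and $\mathcal H_0$.

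Given a neighbourhood $U'$ of $y'$, take a sufficiently small neighbourhood $U$ of $y$. Condition on original data whose type frequencies are within $o(1)$ of their limits. For fixed $\sigma$, the new type counts and spin sums have variance $O(N)$. By Chebyshev's inequality, each $\sigma$ with $y(\sigma)\in U$ has its new order parameter in $U'$ with probability at least $3/4$.

By Markov's inequality, with conditional probability at least $1/2$, the new $\mathcal H_0$-weight of $U'$ is at least half the old weight of $U$. So the plimsup for $U'$ is at least that for $U$, which is at least $S(y)$. ∎

Given the configuration $\omega$ of the other layers, the spins of layer $A$ are independent, with means $\tanh\varphi_i(\omega)$. Here $\varphi_i$ is $\beta$ times the local field from all $K$ memories. By (7), w.h.p.
$$\sum_i\varphi_i(\omega)^2\le C_1N_A\qquad\text{for all }\omega.\tag{9}$$
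In the supervised protocol $C_1$ depends only on $g,\nu,\beta,\gamma$.

**Lemma A.2.** *Let $y$ be metastable, let $A$ be a layer and let $\kappa\in(0,1)$. Put $\chi=\frac12\cosh^{-2}(1+2\sqrt{C_1/\kappa})$. There is a set $\mathcal G$ of types, with $p_A(\mathcal G)\ge1-\kappa$, such that the following holds. If $\delta$ is supported on $\{(A,x):x\in\mathcal G\}$ and $\|\delta\|_\infty\le\chi$, then $y+\delta\in Y$ and*
$$F(y+\delta)\ge F(y)-\frac{\nu_A}{\chi}\sum_xp_A(x)\,\delta(x)^2 .$$

*Proof.* Let $N_x$ be the number of neurons of type $x$ in layer $A$, and let $s_x$ be their average spin. Under the conditional law $P_\omega$ the $s_x$ are independent, with means $\bar s_x(\omega)$. To *tilt* type $x$ by $\lambda$ is to add $\lambda$ to its fields. The tilted mean increases continuously from $-1$ to $1$ as $\lambda$ runs over $\mathbb R$, and its derivative is the average of $\cosh^{-2}(\varphi_i+\lambda)$.

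Let $B_\theta$ be the closed sup-norm ball of radius $\theta$ about $y$ in $Y$. Take $\theta$ so small that $F\le F(y)$ on $B_{2\theta}$. We consider only those $\omega$ whose order parameters are within $\theta/4$ of the corresponding coordinates of $y$. Call such an $\omega$ *centred* if $|\bar s_x(\omega)-y^A(x)|\le\theta$ for all $x$.

*Step 1: centred configurations dominate.* Suppose that $\bar s_x>y^A(x)+\theta$; the opposite case is symmetric. Let $I_0$ and $I_1$ be the intervals of radius $\theta/4$ about $y^A(x)$ and $y^A(x)+\theta$. Tilt by $\lambda<0$ to obtain a law $P'$ under which $s_x$ has mean $y^A(x)+\theta$. The density $dP_\omega/dP'$ increases with $s_x$, so Hoeffding's inequality gives
$$\frac{P_\omega(s_x\in I_0)}{P_\omega(s_x\in I_1)}\le\frac{P'(s_x\in I_0)}{P'(s_x\in I_1)}\le e^{-c_\theta N}$$
for some $c_\theta>0$. Hence the non-centred $\omega$ contribute at most $e^{-c_\theta N}Z_N(B_{2\theta})$ to $Z_N(B_{\theta/4})$.

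Take $0<\varepsilon<\min(\theta,c_\theta/3)$. By (3), $Z_N(B_{2\theta})\le e^{N(F(y)+\varepsilon)}$ w.h.p. By the definition of $F$, $Z_N(B_{\theta/4})\ge e^{N(F(y)-\varepsilon)}$ with probability not tending to zero. When both hold and $N$ is large, the centred $\omega$ have total weight at least $\frac12e^{N(F(y)-\theta)}$.

*Step 2: tilting them is cheap.* Call a type *good for $\omega$* if the average of $\varphi_i^2$ over it is at most $2C_1/\kappa$. By (9), the good types have $p_A$-mass at least $1-\kappa$ w.h.p. There are finitely many sets of types. So for one such set $\mathcal G$, with probability not tending to zero, the centred $\omega$ with good set $\mathcal G$ carry a fixed fraction of the weight above. The same $\mathcal G$ works along a sequence $\theta\to0$.

On a good type, at least half the fields satisfy $|\varphi_i|\le2\sqrt{C_1/\kappa}$. The tilted mean therefore has derivative at least $\chi$ for $|\lambda|\le1$, and some tilt with $|\lambda|\le|\delta(x)|/\chi$ shifts it by $\delta(x)$. On the other types take $\lambda=0$. Jensen's inequality gives $\log E_\omega e^{\lambda N_xs_x}\ge\lambda N_x\bar s_x$, so a change of measure yields
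$$P_\omega\big(|s_x-\bar s_x-\delta(x)|\le\theta\big)\ge\tfrac12\exp\big[-N_x\big(\delta(x)^2/\chi+\theta\big)\big].$$
Multiply over $x$ and sum over the selected $\omega$. With probability not tending to zero, the ball of radius $2\theta$ about $y+\delta$ has weight at least
$$\exp N\Big[F(y)-\frac{\nu_A}\chi\sum_xp_A(x)\delta(x)^2-C\theta\Big].$$
Letting $\theta\to0$ proves both claims. ∎

**Lemma A.3.** *Let $y$ be metastable, and let $x,x'$ be equiprobable types of layer $A$ with $u:=h^A\cdot(x-x')>0$. Then $\Delta:=y^A(x)-y^A(x')>0$. If $x,x'\in\mathcal G$, then $\Delta\ge\chi\min(1,u/2)$.*

*Proof.* If $\Delta<0$, then Lemma A.1 and (8) give $F(y+tv)>F(y)$ for small $t>0$, which is impossible. So $\Delta\ge0$.

Suppose that $x,x'\in\mathcal G$ and $\Delta<t\le\chi$. By Lemma A.2, $y-tv\in Y$. Lemma A.1 with $\lambda=t/(2t-\Delta)$ sends this point to $y$, so $S(y-tv)\le S(y)$. Combining this with (8) and Lemma A.2,
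$$F(y)-2\nu_Ap\,t^2/\chi\ \le\ F(y-tv)\ \le\ F(y)-\nu_Ap\,tu .$$
Thus $t\ge\chi u/2$, and $t\downarrow\Delta$ gives the bound. For $\kappa<\min_xp_A(x)$ every type lies in $\mathcal G$, which proves $\Delta>0$. ∎

### A.2 Agreement between layers

**Lemma A.4.** *Suppose that $g$ has exactly one positive eigenvalue, and let $d\in\mathbb R^L$ satisfy $d^{\mathsf T}Gd>0$. Then $(Gd)_A\neq0$ and $G_{AB}(Gd)_A(Gd)_B\ge0$ for all $A,B$.*

*Proof.* The matrix $G$ is congruent to $g$. Its form is therefore negative semidefinite on the hyperplane $W=\{w:w^{\mathsf T}Gd=0\}$, since otherwise it would be positive definite on a plane.

If $(Gd)_A=0$, then $e_A\in W$ is a null vector of a semidefinite form. It is then $G$-orthogonal to $W$ as well as to $d$. So $Ge_A=0$, contradicting connectedness. Finally, $w=e_A/(Gd)_A-e_B/(Gd)_B$ lies in $W$, and $w^{\mathsf T}Gw\le0$ is the second claim. ∎

Choose any such $d$ and reverse the layers with $(Gd)_A<0$. This makes all $g_{AB}\ge0$, which we assume from now on. By connectedness, Lemma A.4 now says that whenever $d^{\mathsf T}Gd>0$, all entries of $Gd$ have the same strict sign.

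**Lemma A.5.** *Suppose that $g$ has exactly one positive eigenvalue and that $y$ is metastable. Let $R$ be an orthogonal involution preserving every $p_A$, and put $\Pi=(I-R)/2$. Then one of the following holds:*

*(I) $y^A\circ R=y^A$ for all $A$;*

*(II) $\Pi h^A\cdot n^A>0$ for all $A$, and some $w$ in the range of $\Pi$ has $w\cdot h^A>0$ for all $A$.*

*Proof.* We have $h^A\cdot(x-Rx)=2\,\Pi h^A\cdot x$ and
$$\Pi h^A\cdot n^A=\frac12\sum_xp_A(x)\,(\Pi h^A\cdot x)\,\big(y^A(x)-y^A(Rx)\big).$$
Since the types span the space, Lemma A.3 gives
$$\Pi h^A\ne0\ \Longrightarrow\ \Pi h^A\cdot n^A>0.\tag{10}$$

Suppose first that some $\Pi h^A\neq0$. Let $w$ run over an orthonormal basis of the range of $\Pi$, and put $d_w=(w\cdot n^A)_A$. Then
$$\sum_wd_w^{\mathsf T}Gd_w=\sum_A\nu_A\,\Pi h^A\cdot n^A>0 .$$
For some $w$, therefore, the numbers $(Gd_w)_A=\nu_A\,w\cdot h^A$ have a common strict sign. In particular every $\Pi h^A$ is nonzero, and (II) follows.

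Suppose next that all $\Pi h^A$ vanish, but $y^A(x)\neq y^A(Rx)$ for some $A$ and $x$. Apply Lemma A.1 to the pair $x,Rx$ with small $\lambda>0$. By (8), $Q$ is unchanged. So $F(y')\ge F(y)$, and $y'$ is also a local maximum. The move adds a nonzero multiple of $\Pi x\neq0$ to $n^A$. At $y'$ we therefore have $\Pi h^A=0$, while $\Pi h^B\ne0$ for each neighbour $B$ of $A$. This contradicts the first case applied to $y'$. Hence (I) holds. ∎

**Proof of Theorem 1(a).** Let $R$ be the reflection along a root $\alpha$. It is a signed permutation of the coordinates, so it preserves each $p_A$. Within a layer, each $\tau_\mu$ is the same odd, strictly increasing function of $x_\mu$. Thus $\alpha\cdot\tau(x)$ has the sign of $\alpha\cdot x$, and
$$\alpha\cdot m^B=\sum_{x:\,\alpha\cdot x>0}p_B(x)\,(\alpha\cdot\tau(x))\,\big(y^B(x)-y^B(Rx)\big).\tag{11}$$
The same formula with $x$ in place of $\tau(x)$ gives $\alpha\cdot n^B$.

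In case (I) all these quantities vanish. In case (II), after replacing $\alpha$ by $-\alpha$ if necessary, $\alpha\cdot h^B>0$ for all $B$. Every term of (11) is then positive by Lemma A.3. This proves unanimity.

It remains to prove (4) in case (II). We have $\mathbb Ex_\mu^2=1$ and $\mathbb Ex_\mu^4\le3$. The latter follows by comparing
$$\mathbb E\Big(\sum_a\eta^a\Big)^4=3M^2-2M+M(M-1)(6M-8)r^2+M(M-1)(M-2)(M-3)r^4$$
with $3(M+M(M-1)r^2)^2$, power by power in $r^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(x_\mu\ge1/2)\ge3/32$. So the set
$$\mathcal E=\{x:\alpha_\mu x_\mu\ge\tfrac12\text{ whenever }\alpha_\mu\ne0\}$$
has mass at least $p_0=(3/32)^2$. Take $\kappa=p_0/4$ in Lemma A.2. The types $x\in\mathcal E$ with $x,Rx\in\mathcal G$ then have mass at least $p_0/2$.

For these types, $\alpha\cdot x\ge1/2$ and $h^B\cdot(x-Rx)\ge\alpha\cdot h^B$. Since $M_Br_B^2(1+\rho_B)\ge1$, they also satisfy
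$$\alpha\cdot\tau(x)\ge\tanh\frac1{2\sqrt{1+\rho_B}}\ge\frac1{3\sqrt{1+\rho_B}}.$$
Bessel's inequality gives $|n^A|\le1$, so $|h^B|$ is bounded in terms of $g,\nu,\beta$. Lemma A.3 and (11) now yield
$$\alpha\cdot n^B\ge c\,\alpha\cdot h^B,\qquad \alpha\cdot m^B\ge c\,(1+\rho_B)^{-1/2}\,\alpha\cdot h^B .$$
All $\alpha\cdot n^A$ are positive, so $\alpha\cdot h^B\ge c\,\alpha\cdot n^A$ for each neighbour $A$ of $B$. Iterating along a walk of length between $1$ and $L$ proves (4). ∎

**Proof of Theorem 1(b).** The first claim is Lemma A.5 with $R$ reversing all examples of memory $\mu$.

Under the hypothesis of the second claim, let $R$ exchange two examples of one memory. Then $\Pi n^A=0$ in the given layer, so (I) holds. Hence $n^B_{\mu a}$ and $h^B_{\mu a}$ are independent of $a$ in every layer.

Now let $R$ act on the memory index as the reflection along a root $\alpha$, and set $\tilde\alpha_{\mu a}=\alpha_\mu$. Then $\Pi h^B=c_B\tilde\alpha$ for scalars $c_B$, which have a common strict sign in case (II). Also $\alpha\cdot\tau(x)$ has the sign of $\tilde\alpha\cdot x$. Formula (11), summed over $\tilde\alpha\cdot x>0$, gives unanimity as before. ∎

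**Proof of Proposition 3.** The proof of (10) did not use the signature. Let $y$ be an equilibrium state, let $R$ be the reflection along $\alpha$, and put $d_A=\alpha\cdot n^A$. Define $y'$ by replacing $y^A$ with $y^A\circ R$ wherever $d_A<0$. Repeated use of Lemma A.1 with $\lambda=1$ gives $S(y')\ge S(y)$, while
$$Q(y')-Q(y)=|\alpha|^{-2}\sum_{A<B}G_{AB}\big(|d_Ad_B|-d_Ad_B\big)\ge0 .$$
So $y'$ is also an equilibrium state, and $d_Ad_B\ge0$ on every edge.

If $d_A\ne0$, then at $y'$ each neighbour $B$ has $\alpha\cdot h^B>0$, and (10) gives $d_B\neq0$. Thus either $d=0$, or all $d_A$ have the same strict sign. The second case is (II). In the first case (I) holds: otherwise the averaging move in the proof of Lemma A.5 would produce an equilibrium state with exactly one $d_A\ne0$. The proof of Theorem 1(a) now applies. ∎

## Appendix B. Proof of Theorem 2

We need one more standard estimate. If $\psi$ is convex and $1$-Lipschitz with $\psi(0)=0$, then w.h.p.
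$$\sup_{|v|\le1}\Big[\frac1{N_A}\sum_i\psi(\xi^A_i\cdot v)-\mathbb E\psi(\xi\cdot v)\Big]\le2\sqrt{\gamma/\nu_A}+o(1).\tag{12}$$
Indeed, symmetrization and contraction bound the mean of the supremum by $2\sqrt{K/N_A}$. The supremum is a convex $N_A^{-1/2}$-Lipschitz function of independent signs, so it concentrates by Talagrand's inequality [18].

A *seed* consists of a set $I$ of layers, together with sizes $\nu_A$ and functions $f^A:\{\pm1\}^k\to\{\pm1\}$ for $A\in I$, such that
$$f^A(x)\;x\cdot\sum_{B\in I}g_{AB}\sqrt{\nu_B}\,z^B>0\quad\text{for all }A\in I\text{ and all }x,\qquad z^B=\mathbb E[xf^B(x)].\tag{13}$$

**Lemma B.1.** *Given a seed and a sufficiently small $\theta>0$, there are sizes for the remaining layers and constants $\beta_0,\gamma_0>0$ with the following property. For noiseless data, $\beta\ge\beta_0$ and $\gamma\le\gamma_0$, some metastable state has $\|y^A-f^A\|_\infty<\theta$ for all $A\in I$.*

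*Proof.* Put $D(y)=\max_{A\in I}\|y^A-f^A\|_\infty$, and let $Q_I$ be the part of $Q/\beta$ involving only layers of $I$. By (13), each partial derivative of $Q_I$ at the vertex $f$ has the strict sign of the corresponding coordinate of $f$. Hence, for small $\theta$,
$$Q_I(y)\le Q_I(f)-c\theta\qquad\text{when }D(y)=\theta .$$

For $A\in I$, let $b^A(\sigma)$ be the vector of Mattis magnetizations for $\mu>k$. The configuration $\sigma^\circ_i=f^A(x^A_i)$ is independent of those memories, so $|b^A(\sigma^\circ)|^2\to\gamma/\nu_A$ in probability. If $D(y(\sigma))\le2\theta$, then $\sigma^A$ differs from $\sigma^\circ$ at no more than $\theta N_A$ sites. Apply (12) with $\psi(t)=(|t|-T)_+\le t^4/T^3$ and $T=\theta^{-1/4}$. This gives
$$|b^A(\sigma)-b^A(\sigma^\circ)|\le2\theta T+6T^{-3}+C\sqrt\gamma+o(1)=8\theta^{3/4}+C\sqrt\gamma+o(1).$$
So the memories $\mu>k$ contribute $O(\theta^{3/2}+\gamma)N$ to the energy within $I$.

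Give the remaining layers a common size $\nu'\le1$, and take $\gamma\le1$. By (7), the terms involving these layers contribute $O(\sqrt{\nu'}+\sqrt\gamma)N$. Counting configurations, we obtain
$$|F/\beta-Q_I|\le C\big(\theta^{3/2}+\sqrt{\nu'}+\sqrt\gamma+\beta^{-1}\big)\qquad\text{on }\{D\le\theta\}.$$
Choose $\theta$, and then $\nu',\gamma_0,\beta_0$, so that the right side is below $c\theta/3$. The maximum of $F$ on $\{D\le\theta\}$ is then attained where $D<\theta$. ∎

With $f^A=x_1$ in every layer, the lemma also shows that networks with nonnegative strengths have retrieval states for noiseless data, small load and low temperature. For Theorem 2 we construct seeds in which layers disagree.

*Nonnegative strengths, possibly after reversals.* Let $w$ be an eigenvector of $g$ with eigenvalue $\lambda>0$, orthogonal to the positive Perron vector. It has entries of both signs. Let $I$ be its support and set $\sqrt{\nu_A}=|w_A|$. Put $f^A=x_1$ if $w_A>0$, and $f^A=x_2$ if $w_A<0$. The sum in (13) equals $(a,b)$ with $a,b\ge0$ and $a-b=\lambda w_A$, so (13) holds.

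If no reversal makes the strengths nonnegative, then some cycle has negative product. A shortest such cycle has no chord, because a chord would split it into two shorter cycles, one of them negative. There are three cases.

*Length at least five.* Four consecutive layers induce a path, whose strengths can be made positive by reversals. Its matrix is invertible with symmetric spectrum, so it has two positive eigenvalues. Apply the previous construction to these four layers.

*Length three.* Make the three strengths negative, and set $\sqrt{\nu_A}=|g_{BC}|$, where $B,C$ are the other two layers. The numbers $g_{AB}\sqrt{\nu_A\nu_B}$ are then equal. Use the functions (6). The vectors (5) sum to zero, so the sum in (13) is a positive multiple of $z^A$, and (13) holds.

*Length four.* Let the two sides of the cycle be $\{1,2\}$ and $\{3,4\}$, labelled so that $|g_{13}g_{24}|\ge|g_{14}g_{23}|$. If the inequality is strict, make $g_{13},g_{24}>0$ and choose sizes with
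$$\frac{|g_{14}|}{g_{13}}<\sqrt{\frac{\nu_3}{\nu_4}}<\frac{g_{24}}{|g_{23}|},\qquad \frac{|g_{23}|}{g_{13}}<\sqrt{\frac{\nu_1}{\nu_2}}<\frac{g_{24}}{|g_{14}|}.$$
Then $f^1=f^3=x_1$ and $f^2=f^4=x_2$ form a seed.

In the case of equality, choose sizes making the four numbers $|g_{AB}|\sqrt{\nu_A\nu_B}$ equal, and reverse layers so that only $g_{24}$ is negative. Take
$$f^1=x_1,\qquad f^2=\operatorname{sgn}(x_2+x_3+x_4),\qquad f^{3,4}=\operatorname{sgn}\big(2x_1\pm(x_2+x_3+x_4)\big).$$
Then $z^2=\frac12(0,1,1,1)$ and $z^{3,4}=\frac14(3,\pm1,\pm1,\pm1)$. The sums in (13) are positive multiples of $e_1$, $(0,1,1,1)$ and $(2,\pm1,\pm1,\pm1)$ respectively, so this is a seed.

In each seed, either two layers retrieve different memories, or two layers agree in sign on memory 1 and disagree on memory 2. Both features survive small perturbations, and neither can be made unanimous by reversals. Lemma B.1 completes the proof. ∎

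## Appendix C. Proofs of Theorems 4 and 5

**Proof of Theorem 5.** The value at (6) is a direct computation. By rounding with auxiliary independent randomness, which preserves each $z^A$, we may assume that the $f_A$ take values $\pm1$.

Suppose that $\mathcal B(z)\ge5/4-\varepsilon$ with $0\le\varepsilon\le10^{-3}$. Since $2\mathcal B=\sum_A|z^A|^2-|\sum_Az^A|^2$, we may label the layers so that
$$D:=1-|z^1|^2\le\tfrac16+\tfrac23\varepsilon<0.1674 .$$

*Step 1: $z^1$ has a large coordinate.* Put $\ell=z^1\cdot\xi$, so that $D=\mathbb E(f_1-\ell)^2$. We have
$$1+\cos\pi\ell=1-\cos\pi(\ell-f_1)\le\tfrac{\pi^2}2(\ell-f_1)^2,\qquad\mathbb E\cos\pi\ell=\prod_\mu\cos\pi z^1_\mu .$$
If all $|z^1_\mu|\le1/2$, the product is nonnegative and $D\ge2/\pi^2>0.2$, which is impossible. After a signed permutation we may therefore write $z^1=(1-p,v)$ with $0\le p<1/2$. Then $D=2p-p^2-|v|^2$.

*Step 2: that coordinate is close to one.* Let $\bar f\in\{0,\pm1\}$ be the average of $f_1$ over $\xi_1$, and let $\xi'=(\xi_2,\dots,\xi_K)$. Then $v=\mathbb E[\bar f\xi']$. Given $\bar f\ne0$, the event $f_1\neq\xi_1$ has probability $1/2$. Since $\mathbb P(f_1\neq\xi_1)=p/2$, we get $p':=\mathbb P(\bar f\ne0)\le p$.

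If $p'>0$, then for a unit vector $u$ the bound $\mathbb Ee^{t|u\cdot\xi'|}\le2e^{t^2/2}$ and Jensen's inequality give
$$\mathbb E\big[\,|u\cdot\xi'|\ \big|\ \bar f\neq0\,\big]\le\sqrt{2\log(2/p')}.$$
Bessel's inequality and this estimate give, respectively,
$$|v|^2\le p,\qquad |v|^2\le2p^2\log(2/p).$$

The first bound gives $D\ge p(1-p)>0.17$ for $0.22\le p<1/2$. The second gives $D\ge2p-p^2(1+2\log(2/p))$. This function has derivative $2-4p\log(2/p)>0$ on $(0,0.22]$, and its value at $1/6$ is $(11-2\log12)/36>0.1675$. Hence $p<1/6$. Since $p(1+2\log(2/p))$ increases on $(0,1/6]$,
$$p^2+|v|^2\le\frac{1+2\log12}{6}\,p\le0.995\,p.\tag{14}$$

*Step 3: a sum of nonnegative terms.* Put $a=-(f_2+f_3)/2$ and $b=(f_2-f_3)/2$. These take values in $\{0,\pm1\}$, with $a^2+b^2=1$. Write
$$\hat a=\mathbb E[a\xi]=(t,w),\qquad\hat b=\mathbb E[b\xi],\qquad q=\mathbb Ea^2\ge t,\qquad s=\mathbb E(b-\hat b\cdot\xi)^2=1-q-|\hat b|^2 .$$
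Then $z^{2,3}=-\hat a\pm\hat b$ and $\mathcal B=2z^1\cdot\hat a-|\hat a|^2+|\hat b|^2$. Completing squares,
$$\tfrac54-\mathcal B=\big(p-p^2-|v|^2\big)+\big(t-\tfrac12+p\big)^2+|w-v|^2+(q-t)+s.\tag{15}$$
Every term is nonnegative, the first by (14). This proves the inequality.

*Step 4: stability.* Let $\varepsilon\to0$; all errors below are uniform in $K$. By (14) and (15),
$$z^1=e_1+o(1),\qquad\hat a=\tfrac12e_1+o(1),\qquad q-t\to0,\qquad s\to0,\qquad|\hat b|^2\to\tfrac12 .$$
Since $b$ is integer-valued,
$$1-2\pi^2s\le\mathbb E\cos(2\pi\hat b\cdot\xi)=\prod_\mu\cos2\pi\hat b_\mu\le\exp\Big(-2\pi^2\sum_\mu\operatorname{dist}\big(\hat b_\mu,\tfrac12\mathbb Z\big)^2\Big).$$
So $\hat b$ is within $o(1)$ of a vector in $(\frac12\mathbb Z)^K$ of squared norm $1/2$. Such a vector has exactly two nonzero entries, each equal to $\pm1/2$.

Finally, $\mathbb E|a-\xi_1(1-b^2)|=q-t\to0$. Hence for $\mu\ne1$,
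$$o(1)=\hat a_\mu=-\mathbb E[\xi_1\xi_\mu b^2]+o(1)=-2\hat b_1\hat b_\mu+o(1).$$
Neither of the two entries can therefore be the first coordinate. This gives (5). ∎

**Proof of Theorem 4.** Let $m^A(\sigma)\in\mathbb R^K$ now denote the full Mattis vector. The convex set $\mathcal Z=\{\mathbb E[\xi f]:|f|\le1\}$ has support function $v\mapsto\mathbb E|\xi\cdot v|$. Also $v\cdot m^A\le N_A^{-1}\sum_i|\xi_i^A\cdot v|$. By (12) with $\psi=|\cdot|$, w.h.p. every $m^A(\sigma)$ lies within $C\sqrt\delta$ of $\mathcal Z$.

The entries $X^A_{i\mu}-\xi^A_{i\mu}$ are i.i.d. and centred, with variance $2-2(1+\rho_A)^{-1/2}\le\rho_A$. Let $\bar g$ be the common value of $|g_{AB}|\sqrt{\nu_A\nu_B}$. By (7), w.h.p. and uniformly in $\sigma$,
$$-\mathcal H(\sigma)/(\bar gN)=\mathcal B(m(\sigma))+O(\sqrt\delta).$$
The configuration $\sigma_i^A=f_A(\xi^A_i)$, with $f_A$ as in (6), has $\mathcal B=5/4+O(\gamma)+o(1)$. Thus, for $\zeta>0$, the configurations with $\mathcal B(m)<5/4-\zeta$ have Gibbs measure at most
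$$2^{N_1+N_2+N_3}\exp\big[-\beta\bar gN(\zeta-C\sqrt\delta)\big].$$

By Theorem 5, choose $\zeta$ so that every triple in $\mathcal Z^3$ with $\mathcal B\ge5/4-2\zeta$ is within $\varepsilon/2$ of (5), up to the symmetries. Then choose $\delta$ so small that the last bound is at most $e^{-N}$, and that projecting onto $\mathcal Z^3$ moves $m$ by at most $\varepsilon/2$ and changes $\mathcal B$ by at most $\zeta$. ∎
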